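# Nonparametric stochastic frontiers: Optimal pointwise rates for every ratio of inefficiency to noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

The local likelihood theorem of Kumbhakar, Park, Simar and Tsionas (2007) needs a finite, nonsingular information matrix. In a stochastic frontier model this excludes both vanishing inefficiency and vanishing noise. We determine the local minimax rate for the frontier at an interior point, up to constants, for every ratio of the two, including zero and infinity. The noise is normal, and the inefficiency has a known regular shape such as the half normal or exponential. The frontier and both scales are unknown functions of $d$ inputs with known Hölder smoothness $\beta$, and the total variance is bounded away from zero. The design density is bounded above and away from zero, and is also $\beta$-smooth if $\beta>1$ and $d>12\beta$. One estimator attains the rate at all ratios, and so do confidence intervals with uniform coverage. At zero inefficiency the rate is $n^{-\beta/(6\beta+d)}$ for $d\le12\beta$ and $n^{-4\beta/(12\beta+5d)}$ otherwise.

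*JEL classification:* C13; C14

*Keywords:* Stochastic frontier; Singular information; Minimax rate; Uniform inference

## 1. Introduction

A firm may produce less than the best firms because it is inefficient or because it is unlucky. The relative importance of these causes can change with the scale and mix of its inputs. Some segments of an industry may be almost fully efficient, while in others output may be almost free of noise. An estimate of the frontier should remain reliable in both situations.

The composed error model of Aigner et al. (1977) and Meeusen and van den Broeck (1977) separates the two causes parametrically. Kumbhakar et al. (2007), hereafter KPST, let the frontier and both error scales be unknown functions. Their Theorems 2.1 and 2.2 give asymptotic normality of the local maximum likelihood estimator. With a suitable bandwidth its rate is $n^{-\beta/(2\beta+d)}$, where $\beta$ is the number of derivatives used. Park et al. (2015) add discrete covariates. Simar et al. (2017) replace the likelihood by local moments, and Parmeter et al. (2024) study inference. We know of no optimal rate in this literature that holds uniformly as either scale tends to zero.

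Both limits are irregular. At zero inefficiency the information matrix is singular, so condition (A5) of KPST fails. In parametric models the rate then falls to $n^{-1/6}$ (Lee, 1993; Rotnitzky et al., 2000). Zhang (2026) gives lower bounds and uniformly valid confidence regions near this point in parametric panels. At zero noise the density of output has a jump. If noise is known to be absent everywhere, the rate is $n^{-\beta/(\beta+d)}$ (Korostelev and Tsybakov, 1993; see also Jirak et al., 2014). Hall and Simar (2002) treat small noise without specifying the error laws.

This paper finds the optimal rate at both limits and everywhere between them. The model is the normal–half normal model of KPST, extended to other known inefficiency shapes. We assume known smoothness, total variance bounded away from zero, and the design condition in the abstract. The rate solves a single equation, and it is attained without knowing either scale and without logarithmic loss. The results concern rates and confidence intervals. We do not derive limit laws in the degenerate cases or treat the general likelihoods of KPST.

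Several tools come from earlier work.

- Close pairs and projection kernels reduce bias in Robins et al. (2008) and Shen et al. (2020). Multiscale constructions appear in Kerkyacharian and Picard (1996) and Dobriban et al. (2026).
- Our exponential fit is related to the power transformations of Girard and Jacob (2008).
- Patschkowski and Rohde (2016) obtain density estimation rates that adapt to the size of the estimand.
- Passing from confidence intervals to a single estimator follows Devroye et al. (2016).
- The lower bound uses moment matching, as in Wang et al. (2008) and Shen et al. (2020), and the integration by parts of Stein (1986).

Section 2 states the results and Section 3 constructs the estimators. Section 4 evaluates the rate in examples, and Section 5 concludes. Section 6 contains the conditions and the proofs.

## 2. Main results

### 2.1. The model

We observe i.i.d. pairs $(X_i,Y_i)\in\mathbb R^d\times\mathbb R$, $i\le n$, and estimate the frontier at the origin. For $X\in\mathcal X=[-1,1]^d$,
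$$Y=r(X)-a(X)U+b(X)V .$$
Here $X,U,V$ are independent, $X$ has an unknown density $p$, $V$ is standard normal, and $U\ge0$ has a known density $f$. For half normal $U$, the functions $a$ and $b$ are the $\sigma_u$ and $\sigma_v$ of KPST.

The parameter $\theta=(r,a,b)$ ranges over the class $\Theta$ of triples with $\beta$-Hölder norms at most $L$ such that $a,b\ge0$ and $a+b\ge1/L$. Any $\beta>0$ is allowed. Write $\theta(0)=(r_0,a_0,b_0)$ and
$$\mu=\mathrm EU,\qquad \varsigma^2=\operatorname{Var}U,\qquad \kappa=-\mathrm E(U-\mu)^3 .$$
Given $X$, the mean of $Y$ is $m=r-\mu a$, its variance is $v=b^2+\varsigma^2a^2$, and its third central moment is $\kappa a^3$.

Unless indicated otherwise, constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $(d,\beta,L,f)$. The symbols $O_p$ and $o_p$ are uniform in $(\theta,p)$.

### 2.2. Attainable rates

Put
$$J(h,B)=\int_{|x|\le h}\frac{dx}{B+|x|^2}.$$
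For numbers $a,b\ge0$, define $\varepsilon_n(a,b)$ as the solution $\varepsilon>0$ of
$$n\varepsilon^2(a+\varepsilon)^4\,J(\varepsilon^{1/\beta},b+\varepsilon)\,\min\Big\{1,\;n\big[\varepsilon(a+\varepsilon)^2\big]^{d/(2\beta)}\Big\}=1. \tag{2.1}$$
The left side increases continuously from $0$ to $\infty$, so the solution is unique. The factor $(a+\varepsilon)^4$ reflects the singular information, and $J$ measures the gain from a sharp boundary. The last factor appears because rapid oscillations of $m$ and $v$ can imitate skewness.

**Theorem 2.1.** *Assume (A1)–(A3) of Section 6.1. The following hold for procedures that use only the data, $(\beta,L,f)$ and a random split of the sample.*

(i) *For each $\alpha\in(0,1)$ there are a compact interval $\widehat I_\alpha$ and a constant $C_\alpha$ such that, for all $n$, $\theta$ and $p$,*
$$\mathrm P\big\{r_0\in\widehat I_\alpha\ \text{ and }\ \operatorname{length}(\widehat I_\alpha)\le C_\alpha\,\varepsilon_n(a_0,b_0)\big\}\ge1-\alpha .$$

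(ii) *There are estimators $\widehat r$ and $\widehat a$ such that, uniformly in $(\theta,p)$,*
$$\widehat r-r_0=O_p\big(\varepsilon_n(a_0,b_0)\big),\qquad \widehat a-a_0=O_p\big(\varepsilon_n(a_0,1)\big).$$

The local likelihood estimator can be made nearly as reliable without changing its limit law. Let $\widetilde r$ be any estimator, let $\widehat b$ be as in Section 3.3, and let $K_n\to\infty$ with $K_n\le\log n$. Set $r^\dagger=\widetilde r$ if
$$\widehat b\ge1/K_n\quad\text{and}\quad|\widetilde r-\widehat r|\le K_nn^{-\beta/(2\beta+d)},$$
and $r^\dagger=\widehat r$ otherwise.

**Corollary 2.2.** *Under (A1)–(A3), $r^\dagger-r_0=O_p(K_n^{3/2}\varepsilon_n(a_0,b_0))$ uniformly. At any fixed $(\theta,p)$ with $a_0b_0>0$ at which $n^{\beta/(2\beta+d)}(\widetilde r-r_0)$ is tight, $\mathrm P(r^\dagger=\widetilde r)\to1$.*

In particular, take the KPST estimator with bandwidth of order $n^{-1/(2\beta+d)}$. Then $r^\dagger$ keeps their normal limit wherever their theorem applies with smoothness $\beta$.

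### 2.3. Optimality

The rates cannot be improved, even if $\theta(0)$ is already known to the accuracy in question.

**Theorem 2.3.** *Assume (A1), fix any $p$ satisfying (A2), and let $0<\alpha<1/2$. There are $c_\alpha>0$ and $n_\alpha$ such that the following holds for $n\ge n_\alpha$. Let $\theta_*=(r_*,a_*,b_*)$ satisfy $|r_*|\le L/2$, $a_*,b_*\in[0,L/2]$ and $a_*+b_*\ge2/L$. With $\varepsilon=\varepsilon_n(a_*,b_*)$,*
$$\inf_{\widetilde r}\ \sup_{\theta\in\Theta:\ |\theta(0)-\theta_*|\le\varepsilon}\mathrm P\{|\widetilde r-r_0|\ge c_\alpha\varepsilon\}\ge\alpha,$$
*where the infimum is over all estimators, possibly randomized. The same holds for estimating $a_0$, with $\varepsilon=\varepsilon_n(a_*,1)$.*

The center $\theta_*$ may vary with $n$. Throughout each neighborhood, the corresponding rate in Theorem 2.1 is of order $\varepsilon$ (see Section 6.2), so the bounds match.

## 3. Construction of the estimators

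Let $\ell=\lceil\beta\rceil-1$, and let $\mathcal P_k$ denote the polynomials of degree at most $k$. We use one fit when the noise is appreciable and another when it is small. Undefined estimates are set to zero.

### 3.1. A local fit to the third moment

Draw an independent Poisson number with mean $n/2$, keep that many observations, and assign each at random to one of six groups. The number exceeds $n$ with exponentially small probability. We may therefore treat the groups as independent Poisson samples with design intensity $np/12$.

Let $\delta_0$ be the largest power of two not exceeding $n^{-1/d}$. For $h\in[\delta_0\log n,1]$ a power of two, divide $[-h,h]^d$ into cubic cells $D$ with side $\delta_0$ and center $x_D$.

Call $D$ *usable* for group $k$ if it contains exactly $\dim\mathcal P_\ell$ points of that group, and their Lagrange polynomials in $\mathcal P_\ell$ exist and are bounded on $D$ by a large constant $C_0$. In that case let $M_k,M_k^{(2)}\in\mathcal P_\ell$ interpolate the responses and the squared responses at these points.

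We attach to $D$ a statistic $Z_D$ and a signed measure $\Lambda_D$. Both are zero unless $D$ is usable for every group whose interpolant occurs in $Z_D$.

*If $d\le12\beta$*, put $R_k=Y-M_k(X)$ and sum over the observations of group 6 in $D$:
$$Z_D=\sum\Big[R_1R_2R_3-\big(M_4^{(2)}-M_4M_5\big)(X)\,(R_1+R_2+R_3)\Big],\qquad \Lambda_DG=\sum G(X).$$

*If $d>12\beta$*, let $\delta$ be the largest power of two not exceeding $\min\{\delta_0,(n^2h^d)^{-1/(4\beta+d)}\}$. Divide $D$ into cubes of side $\delta$. Let $\Pi(x,x')$ be the kernel of the orthogonal projection in $L^2(D)$ onto functions that belong to $\mathcal P_\ell$ on each of these cubes. For $(X,Y)$ in group 4 and $(X',Y')$ in group 5, put
$$R_k=\tfrac12\{Y-M_k(X)+Y'-M_k(X')\},\qquad \Psi=\tfrac12(Y-Y')^2(R_1+R_2+R_3)-2R_1R_2R_3 .$$
Summing over all such pairs in $D$, set
$$Z_D=\delta_0^d\sum\Pi(X,X')\Psi,\qquad \Lambda_DG=\delta_0^d\sum\Pi(X,X')\frac{G(X)+G(X')}2 .$$

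In both cases let $z$ be the vector of monomials of degree at most $3\ell$, and put
$$S_h(Q)=\Big(\frac{\delta_0}{2h}\Big)^d\sum_Dz(x_D/h)\,(Z_D-\kappa\Lambda_DQ).$$
Let $\widehat P_h$ minimize $|S_h(P^3)|$ over all $P\in\mathcal P_\ell$ with coefficients in $[-L,L]$, and set $\widehat a_h=|\widehat P_h(0)|$. Fitting the cube of a polynomial makes the bias shrink with the inefficiency.

### 3.2. A local exponential fit

For a trial noise level $0<B\le\bar B:=1/(4L)$, define $h_B$ by
$$nh_B^{2\beta}J(h_B,B)=1.$$
Put
$$\tau(x)=B+|x|^2,\qquad \|G\|_B^2=\int_{|x|\le h_B}G^2/\tau,\qquad \mathcal V_B=\{Q/\tau:Q\in\mathcal P_{2\ell+4}\}.$$
For $k=1,2$, let $\widehat F_k$ minimize over $F\in\mathcal V_B$ the convex criterion
$$\sum_{|X_i|\le h_B}\Big[\exp\Big\{\frac{Y_i-F(X_i)}{k\tau(X_i)}\Big\}+F(X_i)\Big]. \tag{3.1}$$

To see what is being estimated, let
$$\psi(a,t)=\log\int_0^\infty e^{-as}f(ts)\,ds,\qquad F_k=r+\frac{b^2}{2k\tau}+k\tau\,\psi(a,k\tau).$$
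Direct integration gives, for every $k>0$,
$$\mathrm E\big[\exp\{(Y-F_k(X))/(k\tau(X))\}\mid X\big]=k\tau(X). \tag{3.2}$$
The noise cancels from
$$F_*=2F_2-F_1=r+\tau\{4\psi(a,2\tau)-\psi(a,\tau)\}.$$
Let $\widehat F_*$ be the $\|\cdot\|_B$-orthogonal projection of $2\widehat F_2-\widehat F_1$ onto $\mathcal P_\ell$. With $\widehat a$ as defined below and $\check a=\max\{\widehat a,1/(2L)\}$, we estimate $r_0$ and $b_0^2$ by
$$\begin{aligned}\widehat r_B&=\widehat F_*(0)-B\{4\psi(\check a,2B)-\psi(\check a,B)\},\\ \widehat s_B&=4B\{\widehat F_1(0)-\widehat F_2(0)\}-4B^2\{\psi(\check a,B)-2\psi(\check a,2B)\}.\end{aligned}$$

### 3.3. Bandwidth selection

Put
$$\nu(h)=\max\{(nh^d)^{-1/2},\,(n^2h^d)^{-2\beta/(4\beta+d)}\}.$$
Let $\widehat h$ be the smallest bandwidth in Section 3.1 such that
$$h^\beta(\widehat a_h+h^\beta)^2\ge\nu(h), \tag{3.3}$$
and set $\widehat a=\widehat a_{\widehat h}$.

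Estimate $m(0)$ and $v(0)$ by $\widehat m$ and $\widehat v$, using local polynomial least squares fits of degree $\ell$ to $Y$ and $Y^2$ with bandwidth $n^{-1/(2\beta+d)}$. Put $\widehat b=(\widehat v-\varsigma^2\widehat a^2)_+^{1/2}$. Below, $K$ and $K'$ are large constants depending on $\alpha$.

If $\widehat b>\bar B/2$, let $\widehat I_\alpha$ have center $\widehat m+\mu\widehat a$ and radius $K'\widehat h^\beta$.

Otherwise, put $\gamma=\min(\beta,2)$ and $B_n=n^{-\gamma/(\gamma+d)}$. Go through $B=\bar B,\bar B/2,\dots$ and stop at the first value $\widehat B$ for which
$$\widehat s_B>B^2/8\quad\text{or}\quad B<2KB_n .$$
Let $\widehat I_\alpha$ have center $\widehat r_{\widehat B}$ and radius $K'h_{\widehat B}^\beta$.

For $n$ below a threshold depending on $\alpha$, take $\widehat I_\alpha=[-L,L]$ instead. Finally, $\widehat r$ is the midpoint of $\bigcap_{j\ge k}\widehat I_{2^{-j}}$ for the smallest $k\ge1$ that makes this set nonempty.

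## 4. Illustrations of the rate

### 4.1. Example 1: small inefficiency

Let $b$ be bounded away from zero. If $d\le12\beta$, then (2.1) gives
$$\varepsilon_n(a,b)\asymp\min\big\{(na^4)^{-\beta/(2\beta+d)},\ n^{-\beta/(6\beta+d)}\big\}.$$
If $d>12\beta$, the rate is the larger of this quantity and
$$\min\big\{(n^{4\beta}a^{8\beta+2d})^{-1/(4\beta+3d)},\ n^{-4\beta/(12\beta+5d)}\big\}.$$
By comparison, the cube root of a third moment estimated at the usual rate guarantees only $n^{-\beta/(6\beta+3d)}$ at $a=0$. This is polynomially slower for every $\beta$ and $d$.

### 4.2. Example 2: small noise

Let $a$ be bounded away from zero. If $\beta\le2$, then
$$\varepsilon_n(a,b)\asymp\max\big\{(b/n)^{\beta/(2\beta+d)},\ n^{-\beta/(\beta+d)}\big\}.$$
For a local linear fit with one input ($\beta=2$, $d=1$), the optimal rate thus runs from $n^{-2/13}$ at zero inefficiency, through the KPST rate $n^{-2/5}$, to $n^{-2/3}$ at zero noise.

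### 4.3. Example 3: a smooth frontier with no noise at the point

If $\beta>2$ and $a$ is bounded away from zero, then
$$\varepsilon_n(a,0)\asymp\begin{cases}n^{-2/3},&d=1,\\ (n\log n)^{-1/2},&d=2,\\ n^{-\beta/(2\beta+d-2)},&d\ge3.\end{cases}$$
These rates are slower than in the deterministic model, because the noise scale may grow like $|x|^2$ nearby.

## 5. Conclusions

Under the conditions of Section 6.1, equation (2.1) gives the best possible precision for a frontier value at every ratio of inefficiency to noise. Neither estimation nor interval estimation pays more than a constant factor for not knowing this ratio.

The procedures were designed to establish the rates, and their constants have not been calibrated for applications. We have not considered unknown $\beta$ or optimal estimation of $b$. We also do not know whether design smoothness can be dropped when $\beta>1$ and $d>12\beta$. In the related problem of variance estimation, rough designs do change the rate (Aronow and Lopatto, 2026).

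## 6. Regularity conditions and proofs

### 6.1. Regularity conditions

The $\beta$-Hölder norm on $\mathcal X$ is the maximum of the supremum norms of the derivatives of order at most $\ell$ and the $(\beta-\ell)$-Hölder constants of those of order $\ell$. Fix $L\ge2^d$.

(A1) On $[0,\infty)$, $f$ is positive and log-concave, and has bounded derivatives of every order. Also $\int(1+u^2)f'^2/f<\infty$ and $\kappa\ne0$.

(A2) $1/L\le p\le L$ on $\mathcal X$. If both $\beta>1$ and $d>12\beta$, then $p$ also has $\beta$-Hölder norm at most $L$.

(A3) $\theta\in\Theta$: the functions $r,a,b$ have $\beta$-Hölder norms at most $L$, and $a,b\ge0$ and $a+b\ge1/L$ on $\mathcal X$.

The half normal and exponential densities satisfy (A1). Log-concavity implies that $U$ has all moments.

### 6.2. Proof of Theorem 2.1 and Corollary 2.2

We take $n$ large. For the remaining $n$, the interval $[-L,L]$ satisfies (i) once $C_\alpha$ is increased.

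The left side of (2.1), divided by $\varepsilon$, is increasing. Hence any $\varepsilon$ at which that side is $\asymp1$ is of order $\varepsilon_n(a,b)$. In particular, changing $a$ and $b$ by at most $\varepsilon_n(a,b)$ preserves the order of the rate.

For $a,b\in[0,L]$, inspection of (2.1) gives $\varepsilon_n(a,b)\lesssim\varepsilon_n(a,1)\lesssim n^{-c}$. The first two are of the same order if $b\gtrsim1$. Since $J(h,B)\lesssim h^d/B$,
$$\varepsilon_n(a,b)\gtrsim\max\{(b/n)^{\beta/(2\beta+d)},\,n^{-\beta/(\beta+d)}\}. \tag{6.1}$$
Let $h_*$ solve $h^\beta(a_0+h^\beta)^2=\nu(h)$. Substitution in (2.1) shows that $h_*^\beta\asymp\varepsilon_n(a_0,1)$. This is of order $n^{-\beta/(2\beta+d)}$ if $a_0\gtrsim1$.

We use three facts, proved at the end of this subsection. First, with $\varepsilon=\varepsilon_n(a_0,b_0)$,
$$n\varepsilon^2J(\varepsilon^{1/\beta},\,b_0\vee B_n)\gtrsim1. \tag{6.2}$$
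Second, there are random variables $\xi_h\ge0$ such that
$$|\widehat a_h-a_0|\lesssim h^\beta+\frac{\xi_h}{(\widehat a_h+a_0+h^\beta)^2},\qquad \mathrm E\xi_h^2\lesssim\nu(h)^2 . \tag{6.3}$$
Third, suppose $b_0\vee B_n\le B\le\bar B$ and put $N_B=nB(h_B\wedge\sqrt B)^d$. Then $N_B\gtrsim B/B_n$. Moreover, for $1\le t\le c\sqrt{N_B}$, with probability at least $1-C/t^2$,
$$\max_{k=1,2}|\widehat F_k(0)-F_k(0)|\lesssim\frac{tB}{\sqrt{N_B}},\qquad |\widehat F_*(0)-F_*(0)|\lesssim t\,h_B^\beta . \tag{6.4}$$

*Step 1: the first fit.* Write $A=a_0+h^\beta$, $\widehat A=\widehat a_h+h^\beta$ and $\rho(h)=h^\beta A^2/\nu(h)$. Then $\rho(h_*)=1$ and $\rho(h)/h^\beta$ is increasing. By treating separately the cases where $A+\widehat A$ is above and below $\xi_h^{1/3}$, we get from (6.3)
$$\widehat A\lesssim A+\xi_h^{1/3},\qquad A\lesssim\widehat A+\xi_h^{1/3}.$$

Let $t$ be large. If $h\le h_*/t$ satisfies (3.3), then $\nu\lesssim\rho\nu+h^\beta\xi_h^{2/3}$ with $\rho$ small. As $h^{3\beta}\le\rho\nu$, this forces $\xi_h\gtrsim\nu\rho^{-1/2}$, an event of probability $O(\rho(h))$. These probabilities sum to $O(t^{-\beta})$ over the grid.

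If the grid point $h\in[th_*,2th_*)$ violates (3.3), then $A^2\lesssim A^2/\rho+\xi_h^{2/3}$ with $\rho$ large. Thus $\xi_h\gtrsim A^3\ge\rho\nu$, which has probability $O(t^{-2\beta})$.

So $\widehat h/h_*$ and $h_*/\widehat h$ are $O_p(1)$. This confines $\widehat h$ to a bounded number of grid points with high probability, and hence $\xi_{\widehat h}/\nu(\widehat h)=O_p(1)$. By (3.3) and (6.3),
$$|\widehat a-a_0|\lesssim\widehat h^\beta\{1+\xi_{\widehat h}/\nu(\widehat h)\}=O_p(h_*^\beta).$$
This proves the claim about $\widehat a$.

The least squares fits have bias $O(h^\beta)$ and conditional variance $O(1/(nh^d))$ on the event that their normalized design matrix is well conditioned. By (A2) this event has probability tending to one. So $\widehat m$ and $\widehat v$ have errors $O_p(n^{-\beta/(2\beta+d)})$. It follows that
$$\widehat m+\mu\widehat a-r_0=O_p(\widehat h^\beta),\qquad \widehat b^2-b_0^2=O_p(n^{-c}).$$
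Outside an event of vanishing probability, the first interval is therefore used only if $b_0\ge\bar B/4$, and the second only if $b_0\le\bar B$. When $b_0\ge\bar B/4$ we have $h_*^\beta\asymp\varepsilon_n(a_0,b_0)$. For large $K'$ and $C_\alpha$, the first interval then covers $r_0$ and has the required length with probability at least $1-\alpha/3$.

*Step 2: the second fit.* Let $b_0\le\bar B$, so that $a_0\ge3/(4L)$ and $\check a-a_0=O_p(n^{-\beta/(2\beta+d)})$. By (A1) and differentiation under the integral, $\psi$ is smooth on $[1/(2L),L]\times[0,4]$.

Put $B_*=b_0\vee KB_n$. Apply (6.4), with $t$ a small multiple of $\sqrt{N_B}$, at every grid value $B\ge B_*$. Since $\sum1/N_B\lesssim1/K$, with probability at least $1-C/K-o(1)$,
$$|\widehat s_B-b_0^2|\le B^2/16\quad\text{for all these }B .$$
On this event, if the search continues past some $B\ge B_*$, then $b_0^2\le3B^2/16$ and $B\ge2KB_n$. Hence $B/2\ge B_*$. If it stops at $B$, then $B<4b_0$ or $B<2KB_n$. Therefore $B_*\le\widehat B\le4B_*$, which leaves at most three grid values.

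For each of them $h_B^\beta\gtrsim(B/n)^{\beta/(2\beta+d)}$, so $B|\check a-a_0|=O_p(h_B^\beta)$. Apply (6.4) again, choosing first $t$ and then $K$ and $K'$ large. With probability at least $1-\alpha/3$, we obtain both $\widehat B\le4B_*$ and $|\widehat r_{\widehat B}-r_0|\le K'h_{\widehat B}^\beta$.

For $B\le4B_*$, (6.2) gives $n\varepsilon^2J(\varepsilon^{1/\beta},B)\gtrsim1/K$. As $J$ increases in $h$, the definition of $h_B$ yields $h_B^\beta\lesssim\sqrt K\varepsilon$. Together with Step 1, this proves (i).

*Step 3: a single estimator.* With probability at least $1-2^{1-k}$, the event in (i) holds for all $\alpha=2^{-j}$, $j\ge k$. Then $\widehat r$ and $r_0$ both lie in $\widehat I_{2^{-k}}$, so $|\widehat r-r_0|\le C_{2^{-k}}\varepsilon_n(a_0,b_0)$. This proves (ii).

*Step 4: the corollary.* Outside an event of vanishing probability, $\widehat b\ge1/K_n$ implies $b_0\ge1/(2K_n)$. In that case (6.1) gives $n^{-\beta/(2\beta+d)}\lesssim K_n^{1/2}\varepsilon_n(a_0,b_0)$, which proves the uniform bound. At a fixed parameter as in the corollary, $\widehat b$ converges to $b_0>0$ and $n^{\beta/(2\beta+d)}(\widetilde r-\widehat r)$ is tight. This proves the second claim. □

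**Proof of (6.2).** Put $h=\varepsilon^{1/\beta}$. By (2.1), $n\varepsilon^2J(h,b_0+\varepsilon)\gtrsim1$. This suffices whenever $b_0+\varepsilon\gtrsim B_n$. For $\beta\le2$, that bound follows from (6.1). For $\beta>2$ and $d=1$, it follows from $J(h,\varepsilon)\lesssim\varepsilon^{-1/2}$.

It remains to consider $\beta>2$, $d\ge2$ and $b_0<B_n$. If $d\ge3$, then $J(h,b_0+\varepsilon)\lesssim h^{d-2}$. Hence $h\gtrsim n^{-1/(2\beta+d-2)}\ge\sqrt{B_n}$, and so $J(h,B_n)\gtrsim h^{d-2}$.

If $d=2$, then $J(h,B)=\pi\log(1+h^2/B)$, and $J(h,b_0+\varepsilon)\lesssim\log n$ by (6.1). Hence $h^2\gtrsim(n\log n)^{-1/\beta}$. Since $B_n=n^{-1/2}$, we get $J(h,B_n)\gtrsim\log n$. In both cases $J(h,b_0+\varepsilon)\lesssim J(h,B_n)$. □

**Proof of (6.3).** The pairs $(Z_D,\Lambda_D)$ are independent across cells. Writing $|\Lambda_D|$ for total variation, we first show that
$$\begin{gathered}\mathrm E\Lambda_D1\gtrsim1,\qquad \mathrm E|\Lambda_D|\lesssim1,\qquad \mathrm EZ_D^2+\mathrm E|\Lambda_D|^2\lesssim nh^d\nu(h)^2,\\ |\mathrm E(Z_D-\kappa\Lambda_Da^3)|\lesssim\nu(h)+h^{3\beta}.\end{gathered} \tag{6.5}$$

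Cell counts are Poisson with mean of order one, and the configurations admitting unique interpolation form a nonempty open set. For large $C_0$, a cell is thus usable with probability bounded away from zero.

Condition on the design. On a usable cell the interpolants have bounded moments of every order. By Taylor's theorem their biases are $O(\delta_0^\beta)$. Put $e_k=m-\mathrm E(M_k\mid\text{design})$. This is a Taylor remainder minus a polynomial of size $O(\delta_0^\beta)$ on $D$, so it also has bounded $\beta$-Hölder norm on $D$.

Let $d\le12\beta$. A summand of $Z_D$ has conditional mean
$$\kappa a^3+(v-\widetilde v)(e_1+e_2+e_3)+e_1e_2e_3=\kappa a^3+O(\delta_0^{2\beta})$$
at $X$, where $\widetilde v$ is the conditional mean of $M_4^{(2)}-M_4M_5$. Moreover,
$$\delta_0^{2\beta}\le n^{-3\beta/(6\beta+d)}\le\max\{(nh^d)^{-1/2},h^{3\beta}\}.$$
The second moments are bounded and $nh^d\nu^2\ge1$, so (6.5) follows.

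Let $d>12\beta$. Write $[G]=G(X)-G(X')$ and $\bar G=\{G(X)+G(X')\}/2$. Let $W$ be the average of the two centered responses. Conditionally on the design,
$$\begin{gathered}\mathrm EW^2=\bar v/2,\qquad \mathrm EW^3=\kappa\overline{a^3}/4,\qquad \mathrm E(Y-Y')^2=2\bar v+[m]^2,\\ \mathrm E(Y-Y')^2W=\kappa\overline{a^3}+[m][v].\end{gathered}$$
Averaging over the independent $M_k$ replaces $R_k$ by $W+\bar e_k$. Therefore
$$\mathrm E(\Psi\mid\text{design})=\kappa\overline{a^3}+\tfrac32[m][v]+\tfrac12[m]^2(\bar e_1+\bar e_2+\bar e_3)-2\bar e_1\bar e_2\bar e_3 .$$
Averaging over groups 4 and 5 integrates this against $\delta_0^d(n/12)^2\,\Pi(x,x')p(x)p(x')$, and $\delta_0^dn^2\asymp\delta_0^{-d}$. The kernel $\Pi$ is $O(\delta^{-d})$ and vanishes unless both points lie in the same small cube. So the last term contributes $O(\delta_0^{3\beta})=O(h^{3\beta})$.

For the two middle terms we use the symmetry of $\Pi$ and the bound
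$$\Big|\iint\Pi(x,x')p(x)p(x')\,G_3(x)[G_1][G_2]\,dx\,dx'\Big|\lesssim\delta_0^d\,\delta^{2\beta},$$
valid for functions $G_j$ with bounded $\beta$-Hölder norms on $D$. For $\beta\le1$ this is immediate. For $\beta>1$, expansion gives four terms $\pm\langle H,\Pi H'\rangle$, two of each sign. In each, $HH'=p^2G_1G_2G_3$, and $H,H'$ are $\beta$-Hölder by (A2). Now
$$\langle H,\Pi H'\rangle=\int HH'-\langle H-\Pi H,\,H'-\Pi H'\rangle .$$
The integrals cancel, and each remainder is $O(\delta_0^d\delta^{2\beta})$. As $\delta^{2\beta}\le\nu(h)$, the bias bound follows.

Next, $\mathrm E\Lambda_D1\asymp\delta_0^{-d}\int_D(\Pi p)^2\gtrsim1$, because the range of $\Pi$ contains the constants. Let $M=(\delta_0/\delta)^d$, and let $N$ count the pairs that share a small cube. It is a sum of $M$ independent products of two independent Poisson variables with means $O(1/M)$. Thus $\mathrm EN+\mathrm EN^2\lesssim1/M$. Both $|\Lambda_D|$ and the conditional $L^2$ norm of $Z_D$ are $O(MN)$. Since $M\lesssim nh^d\nu(h)^2$, (6.5) is proved.

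Now put
$$\xi_h=\nu(h)+\sup_P|S_h(P^3)-\mathrm ES_h(P^3)|,$$
where $P$ ranges over the candidate polynomials. The map $S_h$ is affine, and $P^3$ has bounded coordinates in the basis $z(\cdot/h)$. Independence and (6.5) give $\mathrm E\xi_h^2\lesssim\nu(h)^2$.

Let $\|\cdot\|$ be the supremum norm on $[-h,h]^d$. For $Q\in\mathcal P_{3\ell}$,
$$\mathrm E\Lambda_DQ=Q(x_D)\,\mathrm E\Lambda_D1+O(\|Q\|\delta_0/h).$$
Since $\delta_0/h\le1/\log n$, the average over cells of $Q(x_D)\mathrm E\Lambda_DQ$ is $\gtrsim\|Q\|^2$. Consequently $|\mathrm ES_h(Q)-\mathrm ES_h(Q')|\gtrsim\|Q-Q'\|$ on $\mathcal P_{3\ell}$.

Let $P_0$ be the Taylor polynomial of $a$ at zero, which is a candidate. We have $\|a^3-P_0^3\|\lesssim h^\beta(\|P_0\|+h^\beta)^2$. The minimizing property of $\widehat P_h$ and (6.5) then give
$$\|\widehat P_h^3-P_0^3\|\lesssim\xi_h+h^\beta(\|P_0\|+h^\beta)^2 .$$
By scaling and compactness, $\|PQ\|\gtrsim\|P\|\|Q\|$ for polynomials of bounded degree. Factor the difference of cubes and use $P^2+PQ+Q^2\ge(P^2+Q^2)/2$. With $\sigma=\|\widehat P_h\|+\|P_0\|$, this yields
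$$\|\widehat P_h-P_0\|\,\sigma^2\lesssim\xi_h+h^\beta(\sigma+h^\beta)^2 .$$
If $\sigma\ge h^\beta$, divide by $\sigma^2$ and use $\sigma\ge\widehat a_h+a_0$. Otherwise $\|\widehat P_h-P_0\|\le h^\beta$. Either way (6.3) holds. □

**Proof of (6.4).** Write $h=h_B$, $N=N_B$, $J=J(h,B)$ and $h_0=h\wedge\sqrt B$. If $h\ge\sqrt B$, then $N\ge nB^{1+d/\gamma}\ge B/B_n$. Otherwise $h^{2\beta+d}\asymp B/n$, and
$$N\asymp\big(Bn^{\beta/(\beta+d)}\big)^{(2\beta+2d)/(2\beta+d)}\ge B/B_n .$$
Also $J\gtrsim h_0^d/B$, so $h^\beta\lesssim B/\sqrt N\lesssim B$.

Since $b\ge0$,
$$b(x)\le b(x)+b(-x)\le2b_0+C|x|^\gamma .$$
Thus $b\lesssim\tau$ on the window $\{|x|\le h\}$. Because $h\to0$ uniformly, $a\ge1/(2L)$ there. Hence $\psi(a,k\tau)$ and $F_*$ have bounded $\beta$-Hölder norms on the window.

In $F_k$, replace $r$, $b$ and $\psi(a,k\tau)$ by their Taylor polynomials at zero. The result $F_k^\circ$ belongs to $\mathcal V_B$. The error in $b^2$ is $O(h^\beta\tau)$, so
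$$|F_k^\circ-F_k|\lesssim h^\beta,\qquad \|F_k^\circ-F_k\|_B\lesssim h^\beta\sqrt J=n^{-1/2}.$$

We need two norm inequalities:
$$\sup_{|x|\le h}\frac{|G|}{\tau}\lesssim\sqrt{\frac nN}\,\|G\|_B\quad(G\in\mathcal V_B),\qquad |P(0)|\lesssim\frac{\|P\|_B}{\sqrt J}\quad(P\in\mathcal P_\ell). \tag{6.6}$$
For the first, each $x$ in the window lies in a ball of radius $h_0/2$ inside the window, on which $\tau\asymp\tau(x)$. Equivalence of norms for the polynomial $\tau G$ on this ball gives $G(x)^2\lesssim h_0^{-d}\tau(x)\|G\|_B^2$. Now use $\tau\ge B$. For the second, $P(0)^2$ is at most a constant times the average of $P^2$ over any ball centered at zero. The weight $1\{|x|\le h\}/\tau$ is a mixture of indicators of such balls.

Put $w=\exp\{(Y-F_k^\circ)/(k\tau)\}/(k\tau)$, with functions evaluated at $X$. By (3.2) for $k$ and $k/2$, and because $(F_{k/2}-F_k)/\tau$ is bounded,
$$\mathrm E(w\mid X)=\exp\{O(h^\beta/\tau)\},\qquad \mathrm E(w^2\mid X)\lesssim1/\tau .$$
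Work in an orthonormal basis of $\mathcal V_B$. The gradient of (3.1) at $F_k^\circ$ has entries $\sum(1-w_i)G(X_i)$. Their means are $O(nh^\beta\sqrt J)=O(\sqrt n)$ and their variances are $O(n)$.

The Hessian has entries $\sum w_i(GG'/(k\tau))(X_i)$. Its mean has smallest eigenvalue $\gtrsim n$. By (6.6), its entries have variance
$$\lesssim n\int_{|x|\le h} G^2G'^2/\tau^3\lesssim n^2/N .$$
So with probability at least $1-C/t^2$, the gradient has norm at most $t\sqrt n$ and the Hessian has smallest eigenvalue $\gtrsim n$.

At $F_k^\circ+G$ with $\sup|G|/\tau\le1$, the Hessian is at least $e^{-1}$ times its value at $F_k^\circ$. Choose $C_1$ large, and then the constant in $t\le c\sqrt N$ small. By (6.6), the Hessian bound holds throughout the ball $\|G\|_B\le C_1t/\sqrt n$, and the criterion is larger on the boundary of this ball than at its center. By convexity the minimizer exists, is unique and lies in the ball.

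The first inequality in (6.6) now gives the first part of (6.4). Let $P$ be the Taylor polynomial of $F_*$. Projection is a contraction, so
$$\|\widehat F_*-P\|_B\le\|2\widehat F_2-\widehat F_1-P\|_B\lesssim t/\sqrt n .$$
The second inequality in (6.6) and $(nJ)^{-1/2}=h^\beta$ complete the proof. □

### 6.3. Proof of Theorem 2.3

By Le Cam's testing argument, it suffices to find two priors on the stated neighborhood with the following properties. Their target values are separated by a multiple of $\varepsilon$, and the resulting laws of the sample are within $1-2\alpha$ in total variation. The conditional law outside $\mathcal X$ is held fixed.

Put $h=\varepsilon^{1/\beta}$. Let $\chi_0$ be smooth and supported in the unit ball, with $0\le\chi_0\le1=\chi_0(0)$. The bump $u(x)=\varepsilon\chi_0(x/h)$ has bounded $\beta$-Hölder norm. The small constants $c_1,c_2$ below depend on $\alpha$. At least one of $a_*,b_*$ is at least $1/L$.

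*Case 1: $a_*\ge1/L$.* For estimating $a_0$, compare $a=a_*$ with $a=a_*+c_1u$, keeping $r=r_*$ and $b=b_*$. By (A1) the scale family $aU$ has bounded Fisher information, and adding noise cannot increase Hellinger distance. The squared Hellinger distance between the samples is therefore $O(c_1^2nh^d\varepsilon^2)=O(c_1^2)$.

For estimating $r_0$, take $a=a_*$ and $b(x)=b_*+c|x|^2$ with $c$ small and fixed. Compare $r=r_*$ with $r=r_*+c_1u$. Let $f_a$ and $\varphi_b$ be the densities of $aU$ and $bV$, and let $g=f_a*\varphi_b$. Then
$$g'=f_a(0)\varphi_b+f_a'*\varphi_b,\qquad g(y)\gtrsim\int_0^b\varphi_b(y-s)\,ds\gtrsim b\,\varphi_b(y)e^{-|y|/b}.$$
By Cauchy–Schwarz, $(f_a'*\varphi_b)^2/g\le(f_a'^2/f_a)*\varphi_b$. Hence $\int g'^2/g\lesssim1/b$ and $\int|g'|\lesssim1$. A shift by $s\ge0$ thus has squared Hellinger distance $\lesssim\min(s^2/b,s)\lesssim s^2/(b+s)$.

For the samples this gives $O(c_1n\varepsilon^2J(h,b_*+\varepsilon))$. By (6.1), the last factor in (2.1) equals one here, so the bound is $O(c_1)$.

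*Case 2: $b_*\ge1/L$.* Put $A=a_*+\varepsilon$, $\Delta=\varepsilon A^2$ and, from now on, $\delta=\Delta^{1/(2\beta)}$. For either choice of $\varepsilon$, (2.1) gives
$$nh^d\Delta^2\min(1,n\delta^d)\asymp1. \tag{6.7}$$
Let $m_*$ and $v_*$ be the mean and variance of $Y$ at $\theta_*$. Under hypothesis $\iota\in\{0,1\}$ we take
$$a=a_*+\iota c_2u,\qquad r=m_*+\mu a+\zeta_1,\qquad b^2=v_*-\varsigma^2a^2+2\zeta_2, \tag{6.8}$$
with functions $\zeta_1,\zeta_2=o(\varepsilon)$ to be chosen. Both $a_0$ and $r_0$ are then separated by a multiple of $\varepsilon$.

*Case 2a: $n\delta^d\ge1$.* Take $\zeta_1=\zeta_2=0$. We bound the Fisher information for $a$ along the curve of constant mean and variance.

For $G$ with $\mathrm EG(U)=0$, let $\mathcal TG(s)=f(s)^{-1}\int_s^\infty Gf$. Integration by parts gives $\mathrm E[G(U)H(U)]=\mathrm E[\mathcal TG(U)H'(U)]$. Log-concavity gives $f(s+t)/f(s)\le f(t)/f(0)$, so $\mathcal T$ preserves linear growth.

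Set $G_1=\mathcal T(s-\mu)$, which has mean $\varsigma^2$, and $G_2=\mathcal T(G_1-\varsigma^2)$. For smooth compactly supported $H$,
$$\begin{aligned}\frac d{da}\mathrm EH(Y)&=-\mathrm E[(U-\mu)H'(Y)]-a\varsigma^2\,\mathrm EH''(Y)\\&=a\,\mathrm E[(G_1(U)-\varsigma^2)H''(Y)]\\&=-a^2\,\mathrm E[G_2(U)H'''(Y)]\\&=-a^2b^{-3}\,\mathrm E[G_2(U)(V^3-3V)H(Y)].\end{aligned}$$
The score is thus the conditional expectation, given $Y$, of a variable with $L^2$ norm $O(a^2)$. So the information is $O(A^4)$. By (6.7), the squared Hellinger distance between the samples is $O(c_2^2nh^d\Delta^2)=O(c_2^2)$.

*Case 2b: $n\delta^d<1$.* Put $\eta=c_1\delta^\beta$. By (6.1), $\delta^\beta<n^{-\beta/d}=o(\varepsilon)$. Hence, for large $n$,
$$\eta=o(\varepsilon),\qquad \delta\le h,\qquad A^2=\delta^{2\beta}/\varepsilon\le\eta .$$
We choose random $\zeta_1,\zeta_2$ that hide the change in $a$.

*A family with adjustable moments.* Fix an integer $q\ge\max(3,2d/\beta)$. Let $\omega$ be uniform on the torus $\mathbb R^2/\mathbb Z^2$. We claim that there is a smooth map $T=(T_1,T_2)$ of $(\omega,s)$, defined for $s=(s_{ij})_{1\le i+j\le q}$ near zero, such that
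$$\mathrm E\,(T_1^iT_2^j)(\omega,s)=\mathrm E\,(T_1^iT_2^j)(\omega,0)+s_{ij}.$$
Indeed, let $w=(\cos2\pi\omega_1,\cos2\pi\omega_2)$, and consider $w+\sum t_{ij}\nabla(w_1^iw_2^j)$, with gradients taken in $w$. At $t=0$, the Jacobian of its moments with respect to $t$ is the Gram matrix of these gradients. This matrix is nonsingular, since a polynomial with no constant term and zero gradient on a square vanishes. The inverse function theorem proves the claim.

*The priors.* Let $\chi$ be smooth, with $0\le\chi\le1$, equal to one on $[-1,1]^d$ and supported in $[-2,2]^d$. With $\omega^{(j)}$ independent and uniform on $[0,1]^2$, put
$$\omega(x)=\sum_{j\in\mathbb Z^d}\chi(x/\delta-j)\,\omega^{(j)}\pmod{\mathbb Z^2}.$$
At each $x$ one of the coefficients equals one, so $\omega(x)$ is exactly uniform. It is independent of the values of the field at supremum distance greater than $4\delta$. In (6.8) set
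$$(\zeta_1,\zeta_2)(x)=\eta\,\chi(x/h)\,T\big(\omega(x),\iota s(x)\big).$$

Let $\bar g_\iota(\cdot\mid x)$ be the conditional density of $Y$, averaged over the prior. We choose $s(x)$ so that $\bar g_0$ and $\bar g_1$ have the same first $q$ moments. Where $u(x)=0$, take $s(x)=0$. Elsewhere $\chi(x/h)=1$.

Given $\zeta$, the cumulant series of $Y$ is
$$(m_*+\zeta_1)t+(v_*/2+\zeta_2)t^2+\sum_{k\ge3}\lambda_ka^kt^k,$$
where the $\lambda_k$ depend only on $f$. Let $\Gamma_s(t)=\mathrm E\exp\{\eta T_1(\omega,s)t+\eta T_2(\omega,s)t^2\}$. We need, up to order $t^q$,
$$\Gamma_s(t)-\Gamma_0(t)=\Gamma_0(t)\Big[\exp\Big\{\sum_{k\ge3}\lambda_k\big(a_*^k-(a_*+c_2u)^k\big)t^k\Big\}-1\Big]. \tag{6.9}$$

The coefficient of $t^k$ on the left is $\sum_{i+2j=k}\eta^{i+j}s_{ij}/(i!\,j!)$. Call the coefficient on the right $D_k(x)$. The coefficient of $t^k$ in $\Gamma_0$ is $O(\eta^{k/2})$, and for $k\ge3$,
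$$c_2\varepsilon A^{k-1}=c_2\Delta A^{k-3}\le c_2c_1^{-2}\eta^{(k+1)/2}.$$
For $c_2\le c_1^2$, it follows that $D_k$ is a polynomial in $\chi_0(x/h)$ with no constant term and with coefficients $O(c_2c_1^{-2}\eta^{(k+1)/2})$.

For each $k\le q$ write $k=i+2j$ with $i\in\{0,1\}$, and set $s_{ij}=j!\,D_k/\eta^{i+j}$. Set all other entries to zero. Then (6.9) holds up to order $t^q$. Since $i+j\le(k+1)/2$, we have $s=O(c_2/c_1^2)$, which is admissible for small $c_2$.

Derivatives of $s$ of order $k$ are $O(h^{-k})$, and those of $\zeta$ are $O(\eta\delta^{-k})$. So $\zeta$ has $\beta$-Hölder norm $O(c_1)$. For small $c_1,c_2$, both priors are supported on the required neighborhood.

*The averaged densities are close.* For a large constant $C_2$, write
$$Y=m_*+(v_*-C_2\eta)^{1/2}V+W,\qquad W=\zeta_1-a(U-\mu)+(C_2\eta+2\zeta_2-\varsigma^2a^2)^{1/2}V',$$
in distribution, where $V'$ is another independent standard normal variable. Under both hypotheses $\mathrm E|W|^{q+1}\lesssim\eta^{(q+1)/2}$, and the first $q$ moments of $W$ agree. Taylor expansion of the normal density in $L^1$ gives $\|\bar g_0-\bar g_1\|_1\lesssim\eta^{(q+1)/2}$ at every $x$.

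Let $Q_\iota$ be the law of $n$ independent observations with conditional density $\bar g_\iota$. The total variation distance between $Q_0$ and $Q_1$ is $O(n^{1-\beta(q+1)/(2d)})=o(1)$.

*Each mixture is close to its averaged model.* Let $P_\iota$ be the law of the sample under prior $\iota$, and let $g_\omega$ be the conditional density given the random field. Put $\Xi=g_\omega/\bar g_\iota-1$. Then $\mathrm E_\omega\Xi=0$ and $\int\Xi\,\bar g_\iota\,dy=0$, and $\Xi=0$ for $x\notin[-2h,2h]^d$.

Moreover, $\int\Xi^2\bar g_\iota\,dy\le C\eta^2$. By convexity of the $\chi^2$ divergence, it suffices to check this with $\bar g_\iota$ replaced by another realization $g_{\omega'}$. The two realizations have the same $a$. Conditioning on $U$ therefore bounds their divergence by that between two normal laws. These have variances of order one, and their means and variances differ by $O(\eta)$.

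Now expand the likelihood ratio:
$$\frac{dP_\iota}{dQ_\iota}=\sum_{S\subset\{1,\dots,n\}}\mathrm E_\omega\prod_{i\in S}\Xi(X_i,Y_i).$$
Given the design, the terms are orthogonal under $Q_\iota$, and their squared norms are at most $(C\eta^2)^{|S|}$.

Join two points of $S$ if they are within $4\delta$ in supremum distance. A term vanishes unless all its points lie in $[-2h,2h]^d$ and none is isolated. In the remaining case, two-color a spanning forest. This splits a nonempty $S$ into $j\ge1$ points and $l\ge j$ others, each adjacent to one of the first $j$. A union bound over the design gives
$$\chi^2(P_\iota,Q_\iota)\le\sum_{j\ge1}\sum_{l\ge j}\frac{(Cn\eta^2h^d)^j}{j!}\,\frac{(Cn\eta^2j\delta^d)^l}{l!}\le2\big\{\exp(C'n^2\eta^4h^d\delta^d)-1\big\}.$$
Here we used $j^l/l!\le e^l$ and $n\eta^2\delta^d\to0$. By (6.7), $n^2\eta^4h^d\delta^d\asymp c_1^4$.

Choose $c_1$ small, then $c_2$ small, and then $n$ large. The triangle inequality makes the total variation distance between $P_0$ and $P_1$ at most $1-2\alpha$. □

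## References

Aigner, D.J., Lovell, C.A.K., Schmidt, P., 1977. Formulation and estimation of stochastic frontier production function models. Journal of Econometrics 6, 21–37.

Aronow, P.M., Lopatto, P., 2026. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Devroye, L., Lerasle, M., Lugosi, G., Oliveira, R.I., 2016. Sub-Gaussian mean estimators. Annals of Statistics 44, 2695–2725.

Dobriban, E., Mukherjee, R., Robins, J.M., Wang, Z., 2026. Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

Girard, S., Jacob, P., 2008. Frontier estimation via kernel regression on high power-transformed data. Journal of Multivariate Analysis 99, 403–420.

Hall, P., Simar, L., 2002. Estimating a changepoint, boundary or frontier in the presence of observation error. Journal of the American Statistical Association 97, 523–534.

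Jirak, M., Meister, A., Reiß, M., 2014. Adaptive function estimation in nonparametric regression with one-sided errors. Annals of Statistics 42, 1970–2002.

Kerkyacharian, G., Picard, D., 1996. Estimating nonquadratic functionals of a density using Haar wavelets. Annals of Statistics 24, 485–507.

Korostelev, A.P., Tsybakov, A.B., 1993. Minimax Theory of Image Reconstruction. Springer, New York.

Kumbhakar, S.C., Park, B.U., Simar, L., Tsionas, E.G., 2007. Nonparametric stochastic frontiers: a local maximum likelihood approach. Journal of Econometrics 137, 1–27.

Lee, L.-F., 1993. Asymptotic distribution of the maximum likelihood estimator for a stochastic frontier function model with a singular information matrix. Econometric Theory 9, 413–430.

Meeusen, W., van den Broeck, J., 1977. Efficiency estimation from Cobb–Douglas production functions with composed error. International Economic Review 18, 435–444.

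Park, B.U., Simar, L., Zelenyuk, V., 2015. Categorical data in local maximum likelihood: theory and applications to productivity analysis. Journal of Productivity Analysis 43, 199–214.

Parmeter, C.F., Simar, L., Van Keilegom, I., Zelenyuk, V., 2024. Inference in the nonparametric stochastic frontier model. Econometric Reviews 43, 518–539.

Patschkowski, T., Rohde, A., 2016. Adaptation to lowest density regions with application to support recovery. Annals of Statistics 44, 255–287.

Robins, J., Li, L., Tchetgen Tchetgen, E., van der Vaart, A., 2008. Higher order influence functions and minimax estimation of nonlinear functionals. IMS Collections 2, 335–421.

Rotnitzky, A., Cox, D.R., Bottai, M., Robins, J., 2000. Likelihood-based inference with singular information matrix. Bernoulli 6, 243–284.

Shen, Y., Gao, C., Witten, D., Han, F., 2020. Optimal estimation of variance in nonparametric regression with random design. Annals of Statistics 48, 3589–3618.

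Simar, L., Van Keilegom, I., Zelenyuk, V., 2017. Nonparametric least squares methods for stochastic frontier models. Journal of Productivity Analysis 47, 189–204.

Stein, C., 1986. Approximate Computation of Expectations. Institute of Mathematical Statistics, Hayward.

Wang, L., Brown, L.D., Cai, T.T., Levine, M., 2008. Effect of mean on variance function estimation in nonparametric regression. Annals of Statistics 36, 646–664.

Zhang, X., 2026. Incidental parameters and singular information in panel stochastic frontier models. arXiv:2612.20451.
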